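# Instance-optimal multi-group mean estimation with only finite variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst sequentially divides $T$ samples among $G$ groups to minimize the $p$-norm of $(\sigma_g^2/n_g)_g$, where $\sigma_g^2$ is the unknown variance of group $g$ and $n_g$ is its sample size. For finite $p$, Aznag, Cummings and Elmachtoub proved a regret bound of $\tilde O(T^{-2})$ for sub-Gaussian groups with known tail constants and positive variances. We find the optimal regret without any tail assumption beyond finite variance. Suppose that the variances are positive and that not every group is uniform on two points. One policy, given no information about the distributions, is then within an absolute constant of the local minimax regret for all large $T$. The rate is an explicit function of the mean absolute errors of the groups' empirical variances. It is $T^{-2}$ if and only if all fourth moments are finite, and it is $T^{-3+4/q}$ for tails of index $q\in(2,4)$. We also treat zero variances and, with instance-dependent constants, $p=\infty$.

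## 1 Introduction

A survey or online experiment that reports a mean for each subpopulation must decide how many observations each one receives. Noisy groups need more, but their noise levels are revealed only by sampling. Aznag, Cummings and Elmachtoub [1] measure a sampling policy by the $p$-norm of $(\sigma_g^2/n_g)_g$ and compare it with an oracle that knows the variances. Their main theorem gives regret $\tilde O(T^{-2})$ for the policy Variance-UCB when $p$ is finite. It requires sub-Gaussian data, known tail constants and positive variances.

The objective itself needs only finite variances, and data such as incomes or insurance claims often have few further moments. We study the problem in this generality. Our contributions are as follows.

- **An upper bound for every instance.** Theorem 1 bounds the regret of a policy, Variance-Median, on every finite-variance instance, once $T$ exceeds an instance-dependent threshold. The policy uses no tail or scale parameter.
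- **A matching lower bound.** Call an instance *nondegenerate* if all variances are positive and some group is not uniform on two points. Near every nondegenerate instance, Theorem 2 matches the upper bound for large $T$, up to a factor independent of $p$, $G$ and the distributions. The lower bound also holds at one fixed nearby instance for infinitely many horizons.
- **The role of the earlier assumptions.** With positive variances, finite fourth moments are necessary and sufficient for the rate $T^{-2}$ on a neighborhood of the instance (Corollary 1). A zero variance costs a factor just above $\log T$ for policies that work on all instances (Theorem 3). Under heavy tails, Variance-UCB can lose a power of $T$ (Proposition 1).

| Heaviest tail among the groups | Finite $p$ | $p=\infty$ |
|---|---|---|
| Finite fourth moment | $T^{-2}$ | $T^{-3/2}$ |
| $\mathbb P(\lvert X\rvert>u)=\Theta(u^{-4})$ | $T^{-2}\log T$ | $T^{-3/2}\sqrt{\log T}$ |
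| $\mathbb P(\lvert X\rvert>u)=\Theta(u^{-q})$, $2<q<4$ | $T^{-3+4/q}$ | $T^{-2+2/q}$ |

Table 1: Examples of optimal rates at nondegenerate instances.

### 1.1 Related work

Antos et al. [5] and Carpentier et al. [6] studied the worst-group error for bounded and sub-Gaussian data. Our selection rule combines forced sampling, as in [5], with the form of the index in [1].

For finite $p$, the best previous bounds we know are $O(T^{-2}\log T)$. The extended version [2] of [1] obtains this rate for sub-Gaussian, Gaussian and exponential groups, through a general theorem that takes a confidence procedure for a known class as input. Wei, Zhong and Li [4] obtain it without optimism, given a sub-Gaussian parameter. Lower bounds appear in [1] for Gaussian instances, and in [3] for $p=\infty$ in terms of a curvature of a known class. These works do not give rates for infinite fourth moments or adapt to unknown tails.

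We borrow several ideas from estimation. Medians of estimates are standard in heavy-tailed bandits [9]. Larsen, Pagh and Tětek [7] showed that a median of a constant number of estimates turns a first-moment error bound into higher-moment bounds, and we use a time-uniform version of their argument. Dang et al. [8] proved distribution-by-distribution lower bounds for a single mean by reweighting the distribution, in the tradition of [10]. Our lower bound also uses Assouad's method and the Hájek projection. Lower bounds at a fixed instance are studied in [11], and the change of measure in Theorem 3 follows [12].

## 2 Active learning framework

An *instance* $\mathcal D=(\mathcal D_g)_{g\in[G]}$ consists of $G\ge2$ distributions on $\mathbb R$ with finite variances $\sigma_g^2$, not all zero. Let $\mathcal P=\{g:\sigma_g>0\}$ and $G_0=G-|\mathcal P|$.

Each group has an independent stream of i.i.d. observations. In each of $T$ periods, a policy selects a group and sees the next entry of its stream. Policies may be randomized and may depend on $T$. We write $n_g$ for the final count of group $g$. As in [1],
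$$R_{p,T}(n,\sigma)=\big\|(\sigma_g^2/n_g)_{g\in\mathcal P}\big\|_p,\qquad \mathrm{Regret}_{p,T}(\pi,\mathcal D)=\mathbb E[R_{p,T}(n,\sigma)]-R^*,$$
where $R^*$ is the minimum of $R_{p,T}$ over nonnegative real allocations of total $T$. Set $a=p/(p+1)$, with $a=1$ for $p=\infty$. The minimum is attained at $n^*$, where
$$\lambda_g=\frac{\sigma_g^{2a}}{\sum_h\sigma_h^{2a}},\qquad n_g^*=\lambda_gT,\qquad R^*=\frac1T\Big(\sum_h\sigma_h^{2a}\Big)^{1/a}.$$

**The complexity of an instance.** For a distribution $P$ with finite positive variance, let $Y_1,Y_2,\dots$ be i.i.d. draws standardized to mean $0$ and variance $1$. Define
$$\omega_P(n)=\mathbb E\Big|\frac1n\sum_{i=1}^nY_i^2-1\Big|.$$
For real $x>0$, put $\omega_P(x)=\omega_P(\lceil x\rceil)$ and $\bar\omega_P(x)=\omega_P(x)+1/x$. We write $\omega_g,\bar\omega_g$ when $P=\mathcal D_g$. For finite $p$, the regret is governed by
$$\Gamma_T(\mathcal D)=p\,R^*\sum_{g\in\mathcal P}\lambda_g(1-\lambda_g)\,\omega_g(n_g^*)^2. \tag{1}$$

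A policy can always be tailored to one instance, so lower bounds must involve a neighborhood. Let $\mathcal N(\mathcal D)$ consist of the instances $\mathcal Q$ with $\frac12\le d\mathcal Q_g/d\mathcal D_g\le\frac32$ for all $g$. Its members have the same tail probabilities as $\mathcal D$ up to a factor of two.

Throughout, $c,c',C$ are positive absolute constants that may change between occurrences. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, and the meaning of "large $T$", may depend on $p$ and the instance.

## 3 The Variance-Median algorithm

Deal the observations of each group cyclically into five folds. Given $n\ge10$ observations of group $g$, compute the unbiased sample variance of the first $\lfloor n/5\rfloor$ entries of each fold. Let $\hat v_g(n)$ be the median of these five numbers.

> **Variance-Median.** Input: $p$, $T$, and an integer $m\ge10$ with $Gm<T$.
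> 1. Sample every group $m$ times.
> 2. In each remaining period, sample a group maximizing the index $\hat v_g(n_{g,t})^a/n_{g,t}$, where $n_{g,t}$ is its current count.

We call a sequence $m=m_T$ *admissible* if $m_T/\log T\to\infty$ and $m_T/T\to0$. An example is $m_T=\max\{10,\lceil\log^2T\rceil\}$.

### 3.1 Regret guarantees

Let $k(\mathcal D)$ be the least integer $k\ge1$ with $\bar\omega_g(k)\le1/(64p)$ for all $g\in\mathcal P$. It is finite by the law of large numbers. Let $\mathcal S=\{g:n_g^*<4m\}$ and $\mathcal L=[G]\setminus\mathcal S$.

**Theorem 1.** *Let $1\le p<\infty$, and let $\mathcal D$ be any instance.*

*(i) If*
$$640\,p\,k(\mathcal D)\log T\le m\le \frac{T}{640\,pG}, \tag{2}$$
*then*
$$\frac{\mathrm{Regret}_{p,T}(\text{Variance-Median},\mathcal D)}{R^*}\le Cp\sum_{g\in\mathcal L}\lambda_g\bar\omega_g(n_g^*)^2\big(1-\lambda_g+p\,\bar\omega_g(n_g^*)\big)+\frac{Cm|\mathcal S|}{T}.$$

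*(ii) If $m_T$ is admissible, then for all large $T$,*
$$\mathrm{Regret}_{p,T}(\text{Variance-Median},\mathcal D)\le C\,\Gamma_T(\mathcal D)+CR^*\frac{G_0m_T}{T}+O(T^{-3}).$$
*If $\mathcal D$ is also nondegenerate, the regret is at most $C\,\Gamma_T(\mathcal D)$ for all large $T$.*

**Theorem 2.** *Let $1\le p<\infty$, let $\mathcal D$ be any instance, and let $\pi$ be any policy.*

*(i) For every $T$, there is $\mathcal Q\in\mathcal N(\mathcal D)$ with $\chi^2(\mathcal Q_g\|\mathcal D_g)\le1/n_g^*$ for $g\in\mathcal P$ and*
$$\mathrm{Regret}_{p,T}(\pi,\mathcal Q)\ge cR^*\sum_{g\in\mathcal P}\lambda_g(1-\lambda_g)\min\{p\,\omega_g(n_g^*)^2,1/p\}.$$
*The right side is computed at $\mathcal D$ and equals $c\,\Gamma_T(\mathcal D)$ for large $T$.*

*(ii) Let $\mathcal D$ be nondegenerate, let $m_T$ be admissible, and let $r>0$. There is a single $\mathcal Q\in\mathcal N(\mathcal D)$ with $\max_g\chi^2(\mathcal Q_g\|\mathcal D_g)\le r^2$ such that, for infinitely many $T$,*
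$$\mathrm{Regret}_{p,T}(\pi,\mathcal Q)\ge c\,\Gamma_T(\mathcal D)\ge c'\,\mathrm{Regret}_{p,T}(\text{Variance-Median},\mathcal Q).$$

The policy $\pi$ in Theorem 2 may know $\mathcal D$. Thus knowing every density to within a factor of two improves the guarantee of Variance-Median by at most an absolute constant.

**Corollary 1.** *Let $p$ be finite, let all variances be positive, and let $m_T$ be admissible.*

*(i) If all fourth moments are finite, Variance-Median has regret $O(T^{-2})$ at every instance in $\mathcal N(\mathcal D)$. Otherwise, every policy has $\limsup_TT^2\,\mathrm{Regret}_{p,T}=\infty$ at some instance in $\mathcal N(\mathcal D)$.*

*(ii) Suppose that $\mathbb P(|X|>u)$ is $O(u^{-q})$ for every group and $\Theta(u^{-q})$ for at least one. Then $\Gamma_T=\Theta(T^{-3+4/q})$ if $2<q<4$, and $\Gamma_T=\Theta(T^{-2}\log T)$ if $q=4$.*

With zero variances and finite fourth moments, Theorem 1 gives $O(m_T/T^2)$, where $m_T/\log T$ may diverge arbitrarily slowly. The next result shows that this is optimal.

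**Theorem 3.** *Let $p$ be finite, and let $\pi$ have regret $O(1/T)$ at every instance. Then $T^2\,\mathrm{Regret}_{p,T}(\pi,\mathcal D)/\log T\to\infty$ whenever $G_0\ge1$.*

Variance-UCB samples each group twice and then maximizes $(s_g+C_T/\sqrt{n_{g,t}})^{2a}/n_{g,t}$, where $s_g$ is the sample standard deviation. It does not attain the heavy-tailed rates above.

**Proposition 1.** *Let $p$ be finite and $0\le C_T=o(\sqrt T)$. On two groups with the same Student distribution with $q\in(2,4)$ degrees of freedom, Variance-UCB has regret $\Omega(T^{-q/2})$.*

For $q=3$, this is $T^{-3/2}$, whereas Variance-Median achieves $T^{-5/3}$. Finally, we treat the infinite norm.

**Theorem 4.** *Let $p=\infty$, let $\mathcal D$ be nondegenerate, and put $\gamma_T=T^{-1}\max_g\omega_g(T)$. With admissible $m_T$, Variance-Median has regret $O(\gamma_T)$ at every instance in $\mathcal N(\mathcal D)$. Every policy has $\limsup_T\mathrm{Regret}_{\infty,T}/\gamma_T>0$ at some instance in $\mathcal N(\mathcal D)$.*

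## 4 Overview of the proofs

**Upper bound.** The loss is locally quadratic in the allocation error (Lemma 1), but a sample variance need not have a second moment. It does satisfy a first-moment maximal inequality, and taking the median of five cubes the resulting tail bound (Lemma 3). The selection rule places all counts near a common multiple of $n^*$ (Lemma 4). Only deviations from that multiple matter, which produces the weights $\lambda_g(1-\lambda_g)$ (Lemma 5).

**Lower bound.** We project the sign of the error in the definition of $\omega_g$ onto one observation. Reweighting $\mathcal D_g$ in this direction changes its variance by a relative amount of order $\omega_g(n_g^*)$, and the change is hard to detect from $n_g^*$ samples (Lemma 7). A hypercube argument adds the costs over groups (Lemma 6). Baire's theorem then yields an instance that does not depend on $T$.

## 5 Conclusion

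For finite $p$, the quantity (1) gives the optimal regret near every nondegenerate instance, for large $T$ and up to absolute constants. We have not optimized these constants. For $p=\infty$, we determine the rate in $T$ but not the sharp dependence on $G$ and the variances.

## A Proof of Theorem 1

We fix a finite $p$ and write $\rho=R_{p,T}(n,\sigma)/R^*-1$, $\eta=1/(16p)$, and $x_g=n_g/n_g^*$ for $g\in\mathcal P$.

### A.1 Properties of $R_{p,T}$

We first compare $\rho$ with a sum over groups. Let
$$\phi(x)=\frac{x^{-p}-1}{p}+x-1,\qquad \Phi=\sum_{g\in\mathcal P}\lambda_g\phi(x_g)+\sum_{g\notin\mathcal P}\frac{n_g}T.$$

**Lemma 1.** *For every allocation of total $T$:*

1. *$1+\rho=(\sum_{g\in\mathcal P}\lambda_gx_g^{-p})^{1/p}$, and $p^{-1}\log(1+p\Phi)\le\rho\le\Phi$.*
2. *If $x\ge1-1/(2p)$, then $\phi(x)\le\min\{8p(x-1)^2,x\}$.*
3. *If $0\le\delta\le1/p$ and $|x-1|\ge\delta$, then $\phi(x)\ge p\delta^2/22$.*

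*Proof.* The identity follows from $\sigma_g^2/n_g^*=R^*\lambda_g^{1/p}$. The budget constraint gives $\sum_{\mathcal P}\lambda_gx_g^{-p}=1+p\Phi$. Hence $\rho=(1+p\Phi)^{1/p}-1$, which implies both inequalities in part 1.

The function $\phi$ is convex, with $\phi(1)=\phi'(1)=0$ and $\phi''(x)=(p+1)x^{-p-2}$. For $x\ge1-1/(2p)$, we have $x^{-p}\le2$ and $\phi''(x)\le16p$, which gives part 2. For $x\le1+1/p$, we have $\phi''(x)\ge p/(4e)$. Thus $\phi(1\pm\delta)\ge p\delta^2/(8e)$, and convexity gives part 3. □

### A.2 Properties of $\omega$

We use the Marcinkiewicz–Zygmund inequality [14]: independent centered integrable variables satisfy $\mathbb E|\sum_i\xi_i|\ge c\,\mathbb E(\sum_i\xi_i^2)^{1/2}$.

**Lemma 2.** *Let $\omega=\omega_P$ and $\kappa=\mathbb EY_1^4\in[1,\infty]$.*

1. *The function $\omega$ is at most $2$, is nonincreasing, and tends to $0$. For $1\le b\le x$, we have $\omega(b)\le(2x/b)\omega(x)$ and $\bar\omega(b)\le(2x/b)\bar\omega(x)$.*
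2. *$\omega(n)\le\sqrt{(\kappa-1)/n}$, and $\liminf_n\sqrt n\,\omega(n)\ge c\sqrt{\kappa-1}$.*
3. *If $\mathbb P(|Y_1|>u)=O(u^{-q})$, then $\omega(n)=O(n^{2/q-1})$ for $2<q<4$, and $\omega(n)=O(\sqrt{\log n/n})$ for $q=4$. The same statement holds with $\Theta$ in place of $O$ throughout.*

*Proof.* Put $\xi_i=Y_i^2-1$. The averages of the $\xi_i$ form a reverse martingale converging to $0$ in $L^1$, and their sums form a martingale. So $\omega(n)$ decreases to $0$, while $n\omega(n)$ is nondecreasing. Part 1 follows, using $\lceil x\rceil\le2x$.

The upper bound in part 2 is Cauchy–Schwarz. For the lower bound, apply the strong law and Fatou's lemma to $\sqrt n\,\omega(n)\ge c\,\mathbb E(n^{-1}\sum_i\xi_i^2)^{1/2}$.

For part 3, split $\xi_i$ at level $M=n^{2/q}$ and center both parts. This gives
$$\omega(n)\le\big(\mathbb E[\xi_1^2\mathbf 1_{|\xi_1|\le M}]/n\big)^{1/2}+2\,\mathbb E[|\xi_1|\mathbf 1_{|\xi_1|>M}].$$
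Integrating $\mathbb P(|\xi_1|>u)=O(u^{-q/2})$ yields the upper bounds.

Now suppose that the tail is $\Theta(u^{-q})$. If $q<4$, then $\max_{i\le n}|\xi_i|>M$ with probability bounded away from zero. If $q=4$, then $\sum_i\xi_i^2\mathbf 1_{|\xi_i|\le M}$ has mean $\Theta(n\log n)$ and variance $O(n^2)$, so it exceeds half its mean with probability tending to one. In both cases, Marcinkiewicz–Zygmund gives the lower bound. □

We have $\kappa=1$ exactly when $P$ is uniform on two points. Part 2 therefore implies
$$\Gamma_T(\mathcal D)=\Omega(T^{-2})\quad\text{for nondegenerate }\mathcal D. \tag{3}$$

### A.3 Accuracy of the variance estimates

The counts are random, so we need bounds that are uniform in the sample size. Define the event
$$\mathcal A=\{\hat v_g(n)\ge(1-\eta)\sigma_g^2\ \text{ for all }g\in\mathcal P,\ n\ge m\}.$$

**Lemma 3.** *For $g\in\mathcal P$ and $b\ge10$, let $U=\sup_{n\ge b}|\hat v_g(n)/\sigma_g^2-1|$. Then, for all $u>0$,*
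$$\mathbb EU^2\le C\bar\omega_g(b)^2,\qquad \mathbb E(U-u)_+\le C\bar\omega_g(b)^3/u^2.$$
*Under (2), we also have $\mathbb P(\mathcal A^c)\le10GT^{-6}$.*

*Proof.* Let $V_j$ be the sample variance of the first $j\ge2$ standardized observations in one fold:
$$V_j=\frac1j\sum_iY_i^2-\frac1{j(j-1)}\sum_{i\ne l}Y_iY_l.$$
The last term has second moment $2/(j(j-1))\le4/j^2$. Hence $\mathbb E|V_j-1|\le2\bar\omega_g(j)$.

Being a sequence of U-statistics, $(V_j)$ is a reverse martingale [13, Ch. 5]. Take $j_0=\lfloor b/5\rfloor\ge b/10$. Doob's inequality and Lemma 2 give
$$\mathbb P\Big(\sup_{j\ge j_0}|V_j-1|>u\Big)\le\frac{2\bar\omega_g(j_0)}u\le\frac{40\,\bar\omega_g(b)}u.$$
If $U>u$, this event occurs in at least three of the five independent folds. Therefore $\mathbb P(U>u)\le\min\{1,10(40\bar\omega_g(b)/u)^3\}$. Integrating gives both moment bounds.

For the last claim, let $k=k(\mathcal D)$ and $J=\lfloor m/(5k)\rfloor\ge64p\log T$. Since $\mathbb EV_k=1$, the variable $W=(1-V_k)_+\in[0,1]$ has mean at most $\bar\omega_g(k)\le\eta/4$. Thus
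$$\mathbb Ee^{1-V_k}\le1+2\,\mathbb EW\le e^{\eta/2}.$$
By Hoeffding's representation [13, Ch. 5], $V_{Jk}$ is the average, over permutations of the data, of the mean of $J$ sample variances computed on disjoint blocks of size $k$. Jensen's inequality gives $\mathbb Ee^{J(1-V_{Jk})}\le e^{J\eta/2}$. Doob's inequality for the reverse submartingale $e^{J(1-V_j)}$ then yields
$$\mathbb P(\exists j\ge Jk:\ V_j<1-\eta)\le e^{-J\eta/2}\le T^{-2}.$$
Since $Jk\le\lfloor m/5\rfloor$, failure of $\mathcal A$ requires this event in three folds of some group. A union bound finishes the proof. □

### A.4 The final allocation

We now translate the estimation bounds into bounds on the counts. Let $b_g=\max\{m,n_g^*/2\}$. For $g\in\mathcal P$, let $U_g$ be the variable of Lemma 3 with $b=b_g$. For $g\notin\mathcal P$, let $U_g=0$.

**Lemma 4.** *On $\mathcal A$, we have $n_g=m$ for $g\notin\mathcal P$, and there is $y\in(0,16/15]$ such that:*

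1. *$n_g\ge(1-\eta)yn_g^*$ for all $g$.*
2. *$n_g\le1+\max\{b_g,\ yn_g^*(1+U_g)\}$ for all $g$.*
3. *If $y\ge1-4\eta$, then $|x_g-y|\le2U_g+1/n_g^*$ for all $g\in\mathcal L$.*

*Proof.* Let $\tau$ be the smallest value taken by the maximal index during step 2 of the algorithm. On $\mathcal A$, we have $\tau>0$. A constant group has index $0$, so it is never selected in step 2.

Set $y=\sum_h\sigma_h^{2a}/(\tau T)$, so that $\sigma_g^{2a}/\tau=yn_g^*$. Let $n_g'\in[m,n_g]$ be the counts in a period where the maximal index equals $\tau$. For $g\in\mathcal P$,
$$n_g'\ge yn_g^*\Big(\frac{\hat v_g(n_g')}{\sigma_g^2}\Big)^a,\qquad n_g-1\le yn_g^*\Big(\frac{\hat v_g(n_g-1)}{\sigma_g^2}\Big)^a\ \text{ if }n_g>m, \tag{4}$$
where the first inequality holds because every index in that period is at most $\tau$, and the second because the index of $g$ was at least $\tau$ at its last selection.

Recall that $|u^a-1|\le|u-1|$ for $u\ge0$. The first inequality in (4) gives $n_g'\ge(1-\eta)yn_g^*$, which proves part 1. Summing over $g$ gives $y\le1/(1-\eta)\le16/15$. The second inequality, applied when $n_g-1\ge b_g$, proves part 2.

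In part 3, we have $n_g^*\ge40$, so $n_g'\ge(1-5\eta)n_g^*\ge n_g^*/2+1=b_g+1$. Both estimates in (4) then have relative error at most $U_g$. Hence $yn_g^*(1-U_g)\le n_g\le1+yn_g^*(1+U_g)$. □

### A.5 From the allocation to the regret

**Lemma 5.** *Under (2) and on $\mathcal A$,*
$$\rho\le Cp\sum_{g\in\mathcal L}\lambda_g(1-\lambda_g)\big(U_g^2+(n_g^*)^{-2}\big)+10\sum_{g\in\mathcal L}\lambda_g(U_g-\eta/2)_++\frac{Cm}T\sum_{g\in\mathcal S}(1+U_g).$$

*Proof.* We split according to the value of $y$.

*Case 1: $y<1-4\eta$.* Let $\bar U=\sum_g\lambda_gU_g$. Sum part 2 of Lemma 4 and use $G(1+m)/T\le\eta$ to get
$$1-\eta\le\max\{1/2,y\}+y\bar U.$$
If $y\ge1/2$, this gives $y\bar U\ge1-y-\eta\ge\frac34(1-y)$. If $y<1/2$, it gives $y\bar U\ge7/16$. In either case $4\eta<1/y-1\le3\bar U$, and in particular $\bar U>\eta$. Therefore
$$\rho\le\frac1{(1-\eta)y}-1\le5\bar U\le10(\bar U-\eta/2)\le10\sum_g\lambda_g(U_g-\eta/2)_+, \tag{5}$$
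where the first step uses part 1 of Lemmas 1 and 4, the second uses $1/y\le1+3\bar U$ and $\eta<\bar U$, and the third uses $\eta<\bar U$ again. Since $\lambda_g<4m/T$ on $\mathcal S$, the claim follows.

*Case 2: $y\ge1-4\eta$.* Now $x_g\ge1-5\eta\ge1-1/(2p)$ on $\mathcal P$. Put $N=\sum_{g\in\mathcal S}n_g/T$. Lemma 1 and part 2 of Lemma 4 give, respectively,
$$\rho\le N+8p\sum_{g\in\mathcal L}\lambda_g(x_g-1)^2,\qquad N\le\frac{5m}T\sum_{g\in\mathcal S}(1+U_g). \tag{6}$$
Let $\Lambda=\sum_{\mathcal L}\lambda_g$ and $\bar x=\Lambda^{-1}\sum_{\mathcal L}\lambda_gx_g=(1-N)/\Lambda$. The sum of squares in (6) equals
$$\Lambda(\bar x-1)^2+\sum_{g\in\mathcal L}\lambda_g(x_g-\bar x)^2.$$
By (2), $1-\Lambda\le4m|\mathcal S|/T\le\eta$. Thus $1-5\eta\le\bar x\le1+2\eta$, and
$$p\Lambda(\bar x-1)^2\le5p\eta\,|1-\Lambda-N|\le4m|\mathcal S|/T+N.$$
For the remaining term,
$$\sum_{g\in\mathcal L}\lambda_g(x_g-\bar x)^2=\frac1\Lambda\sum_{\substack{g<h\\ g,h\in\mathcal L}}\lambda_g\lambda_h(x_g-x_h)^2\le2\sum_{g\in\mathcal L}\lambda_g(1-\lambda_g)(x_g-y)^2,$$
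where we used $(x_g-x_h)^2\le2(x_g-y)^2+2(x_h-y)^2$ and $(\Lambda-\lambda_g)/\Lambda\le1-\lambda_g$. Insert these bounds in (6) and apply part 3 of Lemma 4. □

### A.6 Putting the pieces together

*Proof of Theorem 1.* Assume (2). We always have $\rho\le T/m$, because $n_g\ge m$ and $R^*\ge\|\sigma^2\|_p/T$. Lemma 3 therefore gives $\mathbb E[\rho\mathbf 1_{\mathcal A^c}]\le T^{-4}$. The bound in (i) absorbs this term, since $\sum_{\mathcal L}\lambda_g\bar\omega_g(n_g^*)^3\ge T^{-3}/2$.

For $g\in\mathcal L$, Lemmas 2 and 3 give
$$\mathbb EU_g^2\le C\bar\omega_g(n_g^*)^2,\qquad\mathbb E(U_g-\eta/2)_+\le Cp^2\bar\omega_g(n_g^*)^3.$$
For $g\in\mathcal S$, they give $\mathbb EU_g\le C$. Taking expectations in Lemma 5 proves (i).

For admissible $m_T$ and large $T$, condition (2) holds and $\mathcal L=\mathcal P$. If $|\mathcal P|\ge2$, then eventually $p\bar\omega_g(n_g^*)\le1-\lambda_g$ on $\mathcal P$. The bound in (ii) follows from (i) and $\bar\omega_g(x)^2\le2\omega_g(x)^2+2/x^2$. If $|\mathcal P|=1$, Lemma 4 gives $\rho=T/(T-G_0m)-1\le2G_0m/T$ on $\mathcal A$, which again suffices. For nondegenerate instances, $G_0=0$ and (3) absorbs the $O(T^{-3})$ term. □

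## B Proof of Theorem 2

We first bound the regret on a hypercube of instances (B.1). We then construct the hypercube (B.2) and pass to a fixed instance (B.3).

We may assume that all variances are positive. Indeed, part (i) is trivial if $|\mathcal P|=1$. Otherwise, a policy can simulate the constant groups and spend the saved samples on the others without increasing $R_{p,T}$, so these groups can be deleted.

### B.1 A hypercube bound

**Lemma 6.** *For each $g$, let $\mathcal Q_g^\pm$ have densities in $[\frac12,\frac32]$ with respect to $\mathcal D_g$, and variances $v_g^\pm\sigma_g^2$. Suppose that $\chi^2(\mathcal Q_g^+\|\mathcal Q_g^-)\le1/(8n_g^*)$ and $0\le\delta_g\le\min\{|v_g^+-v_g^-|,1/p\}$. For $z\in\{+,-\}^G$, put $\mathcal Q^z=(\mathcal Q_g^{z_g})_g$. Then every policy satisfies*
$$\max_z\mathrm{Regret}_{p,T}(\pi,\mathcal Q^z)\ge c\,pR^*\sum_g\lambda_g(1-\lambda_g)\delta_g^2.$$

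*Proof.* A variance is the minimum of $\mathbb E(X-t)^2$ over $t$, so $v_g^\pm\in[\frac12,\frac32]$. The benchmark of $\mathcal Q^z$ is thus at least $R^*/2$. Its optimal shares $\lambda_g^z$ and their complements $1-\lambda_g^z$ are within a factor $3$ of $\lambda_g$ and $1-\lambda_g$.

*Separation.* Fix $g$ and all signs except $z_g$. The two possible shares of group $g$ are $\lambda^\pm=A^\pm/(A^\pm+B)$, where $A^\pm=\lambda_g(v_g^\pm)^a$ and $B=\sum_{h\ne g}\lambda_h(v_h^{z_h})^a$. We have $|A^+-A^-|\ge\lambda_g\delta_g/3$, $B\ge(1-\lambda_g)/2$ and $A^\pm+B\le3/2$. Therefore
$$|\lambda^+-\lambda^-|=\frac{B\,|A^+-A^-|}{(A^++B)(A^-+B)}\ge\frac2{27}\lambda_g(1-\lambda_g)\delta_g.$$
Let $b=T(\lambda^++\lambda^-)/2\le3n_g^*$. Guess the sign with the smaller share if $n_g\le b$, and the other sign otherwise. On the event $\mathcal E_g$ that the guess is wrong,
$$|n_g/T-\lambda_g^z|\ge\lambda_g(1-\lambda_g)\delta_g/27. \tag{7}$$

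*Testing.* The event $\{n_g\le b\}$ says that the policy never requests observation $\lfloor b\rfloor+1$ of group $g$. It is determined by the first $\lfloor b\rfloor$ entries of that stream, the other streams and the policy's randomness. The two laws of these data have KL divergence at most $b/(8n_g^*)\le3/8$. By Pinsker's inequality, their total variation distance is at most $1/2$. Thus $\mathbb P(\mathcal E_g)\ge1/4$ when $z$ is uniform.

*Loss.* Compute $\rho$, $\Phi$ and $x_g$ under $\mathcal Q^z$. If $\lambda_g\le1/2$, then (7) gives $|x_g-1|\ge\delta_g/162$. By Lemma 1, $\lambda_g^z\phi(x_g)\ge cp\lambda_g\delta_g^2$ on $\mathcal E_g$.

At most one group has $\lambda_g>1/2$. For that group, Jensen's inequality over the other groups gives
$$\Phi\ge(1-\lambda_g^z)\,\phi\Big(\frac{1-n_g/T}{1-\lambda_g^z}\Big).$$
On $\mathcal E_g$, the argument of $\phi$ differs from $1$ by at least $\delta_g/162$, so $\Phi\ge cp(1-\lambda_g)\delta_g^2$. Averaging this with the sum of the preceding bounds gives
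$$\Phi\ge\Phi_0:=cp\sum_g\lambda_g(1-\lambda_g)\delta_g^2\mathbf 1_{\mathcal E_g}.$$
Taking $c\le1$ ensures $p\Phi_0\le1$, and Lemma 1 then gives $\rho\ge\Phi_0/2$. Take expectations and average over $z$. □

### B.2 The hard instances

**Lemma 7.** *Let $X\sim P$ have finite positive variance, and let $Y$ be its standardization. For every integer $n\ge1$, there is a function $\psi=\psi(X)$ with*
$$\mathbb E\psi=0,\qquad|\psi|\le2,\qquad\mathbb E\psi^2\le1/n,\qquad\mathbb E[\psi Y^2]=\omega_P(n).$$

*Proof.* Let $S=\operatorname{sign}\sum_{i\le n}(Y_i^2-1)$ and $\psi(x)=\mathbb E[S\mid X_1=x]-\mathbb ES$. The first two properties are immediate. By symmetry and Cauchy–Schwarz,
$$n\,\mathbb E\psi^2=\mathbb E\Big[S\sum_i\psi(X_i)\Big]\le(n\,\mathbb E\psi^2)^{1/2},$$
which gives the third. By symmetry again,
$$\mathbb E[\psi Y^2]=\mathbb E[S(Y_1^2-1)]=\mathbb E\Big[S\cdot\frac1n\sum_i(Y_i^2-1)\Big]=\omega_P(n).\qquad\square$$

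Let $\psi_g$ be this function for $\mathcal D_g$ and $n=\lceil n_g^*\rceil$. Given a centered function $f_g$ with $|f_g\pm\psi_g/8|\le1/2$, define
$$d\mathcal Q_g^\pm=(1+f_g\pm\psi_g/8)\,d\mathcal D_g.$$
Direct computation, with expectations under $\mathcal D_g$, gives
$$\chi^2(\mathcal Q_g^+\|\mathcal Q_g^-)\le\frac{\mathbb E\psi_g^2}8\le\frac1{8n_g^*},\qquad v_g^+-v_g^-=\frac{\omega_g(n_g^*)}4-\frac{\mathbb E[f_gY]\,\mathbb E[\psi_gY]}2. \tag{8}$$

*Proof of Theorem 2(i).* Take $f_g=0$, so that $\chi^2(\mathcal Q_g^\pm\|\mathcal D_g)\le1/(64n_g^*)$. Apply Lemma 6 with $\delta_g=\min\{\omega_g(n_g^*)/4,1/p\}$. □

### B.3 One instance for infinitely many horizons

We first check that reweighting cannot greatly increase $\omega$.

**Lemma 8.** *If $\frac12\le dQ/dP\le\frac32$ and $\chi^2(Q\|P)\le r^2$, then $\omega_Q(n)\le6\,\omega_P(n)+3r/\sqrt n$.*

*Proof.* Standardize $Y$ under $P$. Under $Q$, it has mean $\mu$ with $|\mu|\le r$ and variance $v\ge1/2$. Let $e(n)=\mathbb E_Q|n^{-1}\sum_iY_i^2-\mathbb E_QY^2|$, which is nonincreasing in $n$. The identity $(Y-\mu)^2-v=(Y^2-\mathbb E_QY^2)-2\mu(Y-\mu)$ gives
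$$\omega_Q(n)\le2e(n)+3r/\sqrt n.$$
Write $P=\frac23Q+\frac13P'$ for a distribution $P'$. Draw $n$ observations from this mixture, and let $I$ index those drawn from $Q$. Let $W=\sum_{i\le n}(Y_i^2-1)$, and let $\mathcal F$ be generated by $I$ and the observations outside $I$. Then
$$2n\,\omega_P(n)\ge\mathbb E\big|W-\mathbb E[W\mid\mathcal F]\big|=\mathbb E\Big|\sum_{i\in I}(Y_i^2-\mathbb E_QY^2)\Big|\ge\mathbb E|I|\cdot e(n)=\tfrac23n\,e(n).$$
Hence $e(n)\le3\omega_P(n)$. □

*Proof of Theorem 2(ii).* By Lemma 2 and (3), we may decrease $r$ so that, for large $T$,
$$\omega_g(n_g^*)\ge\frac{4r}{\sqrt{n_g^*}}\ \text{ whenever }\omega_g\not\equiv0,\qquad \frac{pR^*Gr^2}T\le\Gamma_T(\mathcal D). \tag{9}$$
Let $\mathcal X$ be the set of $f=(f_g)_g\in\prod_gL^2(\mathcal D_g)$ with $\mathbb Ef_g=0$, $|f_g|\le1/2$ and $\|f_g\|_2\le r$. It is a nonempty complete metric space. Each $f$ defines an instance $\mathcal Q^f$ with densities $1+f_g$. For a small absolute constant $c_0>0$, set
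$$\mathcal O_j=\{f\in\mathcal X:\ \mathrm{Regret}_{p,T}(\pi,\mathcal Q^f)>c_0\Gamma_T(\mathcal D)\text{ for some }T\ge j\}.$$

*Each $\mathcal O_j$ is open.* Convergence in $\mathcal X$ implies convergence in total variation, and hence convergence of the law of the counts at any fixed horizon. The variances converge by dominated convergence. The expected loss is a finite sum over count vectors, with values in $[0,\infty]$, so the regret is lower semicontinuous in $f$.

*Each $\mathcal O_j$ is dense.* Fix $f\in\mathcal X$ and $\theta\in(0,1/2]$. With $\psi_g$ taken at horizon $T$, put
$$u_g=(1-\theta)f_g\,(1-|\psi_g|/2),\qquad\tilde f_g=u_g-\mathbb Eu_g.$$
Then $|u_g|+|\psi_g|/8\le(1-\theta)/2$. Since $\|\psi_g\|_2\to0$ as $T\to\infty$, we have $\mathbb Eu_g\to0$ and $\tilde f_g\pm\psi_g/8\to(1-\theta)f_g$ in $L^2$. For large $T$, all $2^G$ points $(\tilde f_g\pm\psi_g/8)_g$ thus lie in $\mathcal X$, within $2\theta r$ of $f$ in each coordinate.

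Cauchy–Schwarz gives $|\mathbb E[\tilde f_gY]\,\mathbb E[\psi_gY]|\le r/\sqrt{n_g^*}$. By (8) and (9), Lemma 6 applies for large $T$ with $\delta_g=\omega_g(n_g^*)/8$. One of these points therefore lies in $\mathcal O_j$. Since $\theta$ was arbitrary, $\mathcal O_j$ is dense.

By Baire's theorem, there is $f\in\bigcap_j\mathcal O_j$. The instance $\mathcal Q=\mathcal Q^f$ satisfies the first claimed inequality for infinitely many $T$.

The benchmark, the shares and the complementary shares of $\mathcal Q$ are within a factor $3$ of those of $\mathcal D$. Lemmas 2 and 8, followed by (9), give for large $T$
$$\Gamma_T(\mathcal Q)\le C\,\Gamma_T(\mathcal D)+CpR^*Gr^2/T\le2C\,\Gamma_T(\mathcal D).$$
Theorem 1(ii) and (3) now give the second inequality. □

*Proof of Corollary 1.* Finite fourth moments are inherited by all members of $\mathcal N(\mathcal D)$. In that case, part 2 of Lemma 2 gives $\Gamma_T=O(T^{-2})$ at each of them, and Theorem 1 applies. If some fourth moment is infinite, the same part gives $T^2\Gamma_T(\mathcal D)\to\infty$, and Theorem 2(ii) applies. Statement (ii) follows from (1) and part 3 of Lemma 2. □

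## C Proofs of Theorem 3 and Proposition 1

### C.1 Proof of Theorem 3

*Proof.* Let $\mathcal D_g$ be a point mass at $\mu$, and put $b=\lfloor2\,\mathbb E_{\mathcal D}n_g\rfloor+1$. Markov's inequality gives $\mathbb P_{\mathcal D}(n_g\le b)\ge1/2$.

Fix $\varepsilon\in(0,1)$, and form $\mathcal Q$ by moving mass $\varepsilon$ of group $g$ to $\mu+1$. With probability $(1-\varepsilon)^b$, the first $b$ entries of its stream still equal $\mu$. Hence $\mathbb P_{\mathcal Q}(n_g\le b)\ge(1-\varepsilon)^b/2$, and
$$\mathbb E_{\mathcal Q}R_{p,T}\ge\frac{\varepsilon(1-\varepsilon)^{b+1}}{2b}.$$
The left side is $O(1/T)$, so $\liminf_Tb/\log T\ge1/\log\frac1{1-\varepsilon}$. Letting $\varepsilon\to0$ shows that $\mathbb E_{\mathcal D}n_g/\log T\to\infty$.

Under $\mathcal D$, the nonconstant groups share at most $T-n_g$ samples. Thus $R_{p,T}\ge R^*T/(T-n_g)\ge R^*(1+n_g/T)$, and the regret is at least $R^*\,\mathbb E_{\mathcal D}n_g/T$. □

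### C.2 Proof of Proposition 1

*Proof.* Rescale both groups to unit variance. Let $X_1,X_2,\dots$ be the stream of group 1, and let $s_g(n)$ be the sample standard deviation at count $n$. Almost surely, $s_g(n)>0$ for all $n\ge2$, and $s_g(n)\to1$. Also $T\,\mathbb P(|X_1|>\sqrt T)\to0$. The following events therefore have probability tending to one:

- $B_1$: $s_1(n)^{2a}/n\ge3/T$ for $2\le n\le T/4$, and $|X_i|\le\sqrt T$ for $i\le T/4$.
- $B_2$: the index of group 2 is below $3/T$ at every count $n\ge0.4T-1$.

For $3\le j\le T/4$, let $F_j$ be the event that the conditions of $B_1$ hold for $n,i<j$ and that $|X_j|>6\sqrt T$. These events are disjoint and independent of $B_2$. Each has probability at least $\mathbb P(B_1)\,\mathbb P(|X_1|>6\sqrt T)=\Omega(T^{-q/2})$.

On $F_j$, we have $s_1(n)^2\ge(X_j-X_1)^2/(2T)\ge25/2$ for $j\le n\le T$. Since $2a\ge1$, the index of group 1 is at least $3/T$ at every count. On $F_j\cap B_2$, it follows that $n_2\le0.4T$, and Lemma 1 bounds $\rho$ away from zero. The regret is therefore $R^*\cdot\Omega(T^{1-q/2})=\Omega(T^{-q/2})$. □

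## D Upper and lower bounds when $p=\infty$

Here $a=1$ and $1+\rho=\max_g1/x_g$. We take $\eta=1/16$ and replace $p$ by $1$ in (2) and in the definition of $k(\mathcal D)$. Table 2 lists the other adjustments.

| Result | Status for $p=\infty$ |
|---|---|
| Lemmas 2, 3, 4, 7, 8 | Same proofs |
| Lemmas 1, 5 | Replaced by (10) |
| Lemma 6 | Loss step replaced by (11) |

Table 2: Changes needed for the infinite norm.

*Proof of Theorem 4.* Consider any instance with positive variances and take $T$ large, so that $\mathcal S=\emptyset$. Work on $\mathcal A$. If $y<1-4\eta$, the first two steps of (5) still give $\rho\le5\bar U$. Otherwise, $\min_gx_g\ge11/16$ and $\max_gx_g\ge1$, so $\rho\le\frac{16}{11}(\max_gx_g-\min_gx_g)$. By Lemma 4, in both cases
$$\rho\le C\max_g\,(U_g+1/n_g^*). \tag{10}$$
Lemmas 2 and 3 yield $\mathbb E\rho\le C\sum_g\bar\omega_g(n_g^*)+T^{-4}$. Apply this at $\mathcal Q\in\mathcal N(\mathcal D)$. By Lemmas 2 and 8, the regret is $O(\gamma_T+T^{-3/2})$. This is $O(\gamma_T)$ because $\mathcal D$ is nondegenerate.

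For the lower bound, every allocation at an instance with positive variances satisfies
$$\rho\ge\max_g(1-x_g)\ge\sum_g\lambda_g(1-x_g)_+=\frac12\sum_g|n_g/T-\lambda_g|. \tag{11}$$
The separation and testing steps of Lemma 6 require only $\delta_g\le|v_g^+-v_g^-|$. Combining (7) with (11), applied at $\mathcal Q^z$, gives
$$\max_z\mathrm{Regret}_{\infty,T}(\pi,\mathcal Q^z)\ge cR^*\sum_g\lambda_g(1-\lambda_g)\delta_g.$$
For $\delta_g=\omega_g(n_g^*)/8$, the right side is $\Omega(\gamma_T)$. Repeat the Baire argument of B.3, using only the first condition in (9) and a small instance-dependent multiple of $\gamma_T$ in place of $c_0\Gamma_T(\mathcal D)$. This gives the required fixed instance. □
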